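# The Best Power for Logistic Neural Network Operators of Rational r-th Power Type

Claude

*Autonomous unpublished manuscript*

**Keywords:** Neural network operators, logistic function, optimal power, saturation, direct and inverse theorems, Lipschitz classes.

## Abstract

Mohammad and Mohammad raised the density function of a neural network operator to a power $r$, and observed numerically that larger powers approximate better. This paper determines the best real power for the logistic and hyperbolic tangent activations, in any number of variables. For every nonconstant $C^2$ function, the best power in $L^p$, $1\le p<\infty$, tends to zero as the grid is refined. Unless the normal derivative vanishes identically, it has order $n^{-1/(3p+1)}$, and the least error has order $n^{-1-2/(3p+1)}$, with an exact constant. In the uniform norm, the optimally tuned operators are saturated with order $n^{-3/2}$, whereas powers $r\ge1$ cannot improve on $n^{-1}$. For each $1<\gamma\le3/2$, the continuous functions approximated with order $n^{-\gamma}$ are characterized. Finally, the constants are evaluated for a test function.

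## 1. Introduction

A network with one hidden layer and activation $\sigma$ computes a function
$$N(\mathbf x)=\sum_i c_i\,\sigma(\mathbf a_i\cdot\mathbf x+b_i),\qquad \mathbf x\in\mathbb R^s .$$
Neural network operators take their coefficients directly from samples of the target function. In 2013, Costarelli and Spigler [1, 2] studied operators which, on $\mathcal R=[0,1]^s$, have the form
$$F_n(f;\mathbf x)=\frac{\sum_{\mathbf k}f(\mathbf k/n)\Psi_\sigma(n\mathbf x-\mathbf k)}{\sum_{\mathbf k}\Psi_\sigma(n\mathbf x-\mathbf k)},\qquad \mathbf k\in\{0,\dots,n\}^s, \tag{1}$$
where $\Psi_\sigma(\mathbf x)=\prod_j\Phi_\sigma(x_j)$ and $\Phi_\sigma(t)=\frac12[\sigma(t+1)-\sigma(t-1)]$.

Costarelli and Vinti proved that the univariate max-product version is saturated with order $1/n$ [3]. They also studied Voronovskaja formulas and modified operators of higher order [4]. In 2024, Coroianu and Costarelli [5] characterized Lipschitz classes by the order of approximation of the classical and Kantorovich operators. Recently, Acu and Raşa [6] studied the reversible Markov chains associated with normalized operators of this kind.

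In 2021, Mohammad and Abdul Samad [7] normalized the $r$-th powers of the Bernstein basis. In 2022, Mohammad and Mohammad [8] applied this construction to (1), defining
$$Q_{n,r}(f;\mathbf x)=\frac{\sum_{\mathbf k}f(\mathbf k/n)\Psi^r_\sigma(n\mathbf x-\mathbf k)}{\sum_{\mathbf k}\Psi^r_\sigma(n\mathbf x-\mathbf k)} . \tag{2}$$
For a fixed positive integer $r$, they obtained the order $n^{-v}$ on $\mathrm{Lip}(v)$, $0<v\le1$. In their examples, with $n=10,30$, the average error decreases as $r$ goes from 1 to 4.

Formula (2) makes sense for every real $r>0$. Which power is best, and how much can be gained by choosing it well? We have not found these questions in the literature, and we answer them for logistic activations of any slope.

Theorem 3.1 gives the best power and the exact asymptotic error in $L^p$. For the average error, that is $p=1$, they have orders $n^{-1/4}$ and $n^{-3/2}$. Theorem 3.2 shows, with no smoothness assumption, that no choice of powers gives a uniform error $o(n^{-3/2})$ for a nonconstant function. Theorem 3.3 shows that the uniform order $n^{-3\alpha/(\alpha+2)}$, $1<\alpha\le 2$, is equivalent to smoothness of order $\alpha$ together with a boundary condition.

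Several of the tools are classical. Balancing a smoothing error against a periodic lattice error, computed by Poisson summation, is the idea behind the approximate approximations of Maz'ya and Schmidt [9]. There the kernel is dilated. A small power also widens the kernel, but it leaves the complex singularities in place, and this produces the fractional orders above. The boundary bias of normalized kernels is familiar from regression [10]. We also use Lorentz's duality method for saturation (see [11]) and the iteration argument of Berens and Lorentz [12].

## 2. Construction of the Neural Network and Preliminary Results

Fix $\lambda>0$ and let $\sigma(t)=(1+e^{-\lambda t})^{-1}$. This includes:

i) the logistic function, for $\lambda=1$;

ii) the hyperbolic tangent activation $\frac12(1+\tanh t)$, for $\lambda=2$.

We have $\Phi_\sigma=(\sinh\lambda)\,e^{-V}$, where
$$V(t)=\log(2\cosh\lambda t+2\cosh\lambda),\qquad V'(t)=\lambda[\sigma(t+1)+\sigma(t-1)-1].$$
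Thus $V$ is even, it increases on $[0,\infty)$, and $0\le V(t)-\lambda|t|\le C$. The functions $V''$ and $\lambda^2-V'^2$, and all their derivatives, are $O(e^{-\lambda|t|})$. Put
$$\phi=e^{-rV},\qquad D(t)=\sum_{k=0}^n\phi(t-k),\qquad w_k(x)=\frac{\phi(nx-k)}{D(nx)},\qquad \psi(t)=\frac{\phi(t)}{\sum_{k\in\mathbb Z}\phi(t-k)} .$$
Then $Q=Q_{n,r}=P_1\cdots P_s$, where $P_j$ is the operator $PF=\sum_{k=0}^nF(k/n)w_k$ acting in the $j$-th variable. We write
$$h=\frac1{\lambda rn},\qquad \bar r=\min(r,1),\qquad \bar h=\frac1{\lambda\bar rn},\qquad d(x)=\min(x,1-x),\qquad e_j(x)=x^j .$$
Constants $c,C>0$ never depend on $n$ or $r$. In a limit "as $r,h\to0$", no relation between $r$ and $h$ is assumed.

**Definition 2.1.** Let $\partial_\nu$ denote the normal derivative on $\partial\mathcal R$. Let $\tilde f$ be the extension of $f$ that is even and 2-periodic in each variable.

i) For $1<\alpha<2$, the class $\mathcal N^\alpha$ consists of the $f\in C^1(\mathcal R)$ with $\partial_jf\in\mathrm{Lip}(\alpha-1)$ for all $j$, and $\partial_\nu f=0$.

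ii) The class $\mathcal N^2$ consists of the $f\in C(\mathcal R)$ such that the distributional Laplacian $\Delta\tilde f$ belongs to $L^\infty$, and
$$|f(\mathbf x)-f(\mathbf x^*)|\le C\|\mathbf x-\mathbf x^*\|_2^2 \tag{3}$$
whenever $\mathbf x^*$ is the orthogonal projection of $\mathbf x\in\mathcal R$ on a face $x_j=0$ or $x_j=1$.

For $s=1$, part ii) says that $f'\in\mathrm{Lip}(1)$ and $f'(0)=f'(1)=0$. For $s\ge2$, condition (3) is a further restriction. It fails for a smooth radial cut-off of $(x_1^2-y^2)\log(x_1^2+y^2)$, $y=x_2-\frac12$, although this function has bounded Laplacian.

We use three standard facts about the uniform moduli of smoothness of $F\in C[0,1]$ [11, Chapters 2 and 6].

**(A)** For $0<h\le\frac12$, there is $g\in C^2[0,1]$ with $\|F-g\|_\infty+h^2\|g''\|_\infty\le C\omega_2(F,h)$. Taylor's formula then gives $h\|g'\|_\infty\le C\omega_1(F,h)$.

**(B)** Marchaud's inequality: $\omega_1(F,t)\le Ct\big(\|F\|_\infty+\int_t^1\omega_2(F,u)u^{-2}du\big)$.

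**(C)** If $\omega_2(F,t)\le Kt^\alpha$ with $1<\alpha<2$, then $F\in C^1$ and $\omega_1(F',t)\le C_\alpha Kt^{\alpha-1}$.

**Lemma 2.1.** For $h\le1$, $x\in[0,1]$ and $k\in\mathbb Z$,
$$\psi(nx-k)\le w_k(x)\le C\bar r\,e^{-|x-k/n|/\bar h}.$$
Consequently, for every real $j\ge0$,
$$\sum_{k\in\mathbb Z} w_k(x)\Big|\frac kn-x\Big|^j\le C_j\bar h^j,\qquad \sum_{k=0}^n|w_k(x)-\psi(nx-k)|\le Ce^{-d(x)/\bar h}.$$

**Proof.** For $r\le1$ we have $\phi(t)\asymp e^{-\lambda r|t|}$. Since $nr\ge1/\lambda$, this gives $D\ge c/r$ on $[0,n]$, and the bound follows. For $r\ge1$, let $k_0$ be an integer nearest to $nx$. Then
$$w_k(x)\le e^{-r[V(nx-k)-V(nx-k_0)]}\le e^{V(1/2)-V(nx-k)}.$$
The consequences follow by summation, because the last sum in the lemma equals $\sum_{k\notin[0,n]}\psi(nx-k)$. □

## 3. Main Results

**Definition 3.1.** For $f\in C(\mathcal R)$ and $1\le p\le\infty$, the error with the best power is
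$$E_n(f)_p=\inf_{r>0}\|Q_{n,r}f-f\|_{L^p(\mathcal R)} .$$

**Definition 3.2.** The moments on the lattice and on the interval are
$$S_j(t)=\sum_{k\in\mathbb Z}(k-t)^j\phi(t-k),\quad \mu_r=\frac{S_1}{S_0},\quad v_r=\frac{S_2}{S_0},\quad M_j(x)=\sum_{k=0}^nw_k(x)\Big(\frac kn-x\Big)^j .$$
With $a=2\pi^2/\lambda$, we also put
$$\mu(t)=-\frac{\lambda}{2\pi}\sum_{m\ge1}\frac{1+am\coth am}{m^2\sinh am}\sin2\pi mt,\qquad b(y)=\frac{1+y}{2e^y-1},\qquad b_2(y)=\frac{y^2}{2e^y-1}.$$

The function $\mu_r$ is odd and 1-periodic, so it vanishes at the integers. As $r\to\infty$, it converges boundedly almost everywhere to the 1-periodic function given by $\mu_\infty(t)=-t$ for $|t|<\frac12$. Hence $r\mapsto\mu_r$ is continuous from $(0,\infty]$ to $L^1(0,1)$.

**Lemma 3.1.**

i) As $r\to0$, we have $r^{-2}\mu_r\to\mu$ in $C^2[0,1]$. Uniformly in $t$, we have $S_0\sim2/(\lambda r)$ and $v_r=c_r+O(1)$, where $c_r\sim2/(\lambda r)^2$ does not depend on $t$.

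ii) $\mu_r\not\equiv0$ for every $r\in(0,\infty]$.

**Proof.** i) Differentiation gives
$$\lambda^2r^2\phi-\phi''=rW_r,\qquad W_r=\big[V''+r(\lambda^2-V'^2)\big]\phi ,$$
and $W_r\to V''$ in the Schwartz space. With $\hat g(\xi)=\int g(t)e^{-i\xi t}dt$, it follows that $\hat\phi(\xi)=r\hat W_r(\xi)/(\xi^2+\lambda^2r^2)$. By Poisson summation,
$$S_j(t)=\sum_{m\in\mathbb Z}i^j\hat\phi^{(j)}(2\pi m)e^{-2\pi imt}.$$
For $j\le2$, the terms with $m\ne0$ sum to $O(r)$ in $C^2[0,1]$. The term with $m=0$ is $I_j=\int t^j\phi$, where $I_0\sim2/(\lambda r)$, $I_1=0$ and $I_2\sim4/(\lambda r)^3$. This proves the statements about $S_0$ and $v_r$, with $c_r=I_2/I_0$.

The Fourier transform of $\sigma'$ is $(\pi\xi/\lambda)/\sinh(\pi\xi/\lambda)$. Therefore
$$\Theta(\xi):=\frac{\widehat{V''}(\xi)}{\xi^2}=\frac{2\pi\cos\xi}{\xi\sinh(\pi\xi/\lambda)},\qquad \Theta'(2\pi m)=-\frac{1+am\coth am}{2\pi m^2\sinh am}.$$
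In $C^2[0,1]$ we now have $S_1/r\to2\sum_{m\ge1}\Theta'(2\pi m)\sin2\pi mt$ and $rS_0\to2/\lambda$. Dividing gives $r^{-2}\mu_r\to\mu$.

ii) The case $r=\infty$ is clear. Suppose that $r<\infty$ and $S_1\equiv0$. The function $\phi$ is holomorphic in $|\operatorname{Im}z|<y_0:=\pi/\lambda$, so
$$\sum_{k\in\mathbb Z}(k+iy)\phi(k+iy)=0,\qquad -y_0<y<y_0 .$$
The zeros of $\cosh\lambda z+\cosh\lambda$ have real part $\pm1$. Hence the sum over $k\ne\pm1$ continues holomorphically in $y$ to the strip $|\operatorname{Im}y|<1$. The two remaining terms add up to
$$2i\Big(4\cos\frac{\lambda y}2\Big)^{-r}H(y),\qquad H(y)=\operatorname{Im}\Big[(1+iy)\cosh^{-r}\Big(\lambda+\frac{i\lambda y}2\Big)\Big].$$
Here the branch of the power is continuous for $y\in\mathbb R$ and positive at $y=0$.

The function $H$ is real analytic on $\mathbb R$. It is not identically zero, because $\cosh(\lambda+i\lambda y/2)$ winds around the origin, so that the argument of the bracket is unbounded. Let $N\ge0$ be the order of vanishing of $H$ at $y_0$. Since $(y_0-y)^{-r}H(y)$ continues analytically across $y_0$, the number $N-r$ is a nonnegative integer. Thus $r$ is an integer and $H(y_0)=0$. But for an integer $r$,
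$$H(y_0)=(\sinh\lambda)^{-r}\operatorname{Im}\big[(1+i\pi/\lambda)\,i^{-r}\big]\ne0,$$
a contradiction. □

The next lemma describes the effect of the end points.

**Lemma 3.2.** Write $M_1(x)=\mu_r(nx)/n+B(x)$. For all sufficiently small $r$ and $h$:

i) $|B(x)|+h^2|B''(x)|\le Che^{-d(x)/(2h)}$, and $M_2(x)=v_r(nx)/n^2+O(h^2e^{-d(x)/(2h)})$;

ii) $\sum_{k=0}^n|w_k''(x)|\,\big(h^2+(k/n-x)^2\big)\le C$.

Moreover, for fixed $y\ge0$, as $r,h\to0$:

iii) $h^{-1}Pe_1(hy)\to y+b(y)$ and $h^{-2}Pe_2(hy)\to y^2+2+b_2(y)$. In particular, $B(hy)/h=-B(1-hy)/h\to b(y)$.

**Proof.** We have $|\phi'|\le Cr\phi$ and $|\phi''(u)|\le C(r^2+re^{-\lambda|u|})\phi(u)$. Let $T_j$ be the part of $S_j$ with $k\notin[0,n]$. For $0\le i,j\le2$, summation gives
$$|T_j^{(i)}(nx)|\le Cr^{i-j-1}e^{-d(x)/(2h)},\qquad |D^{(i)}(nx)|\le Cr^{i-1}.$$
Since $D(nx)\ge c/r$, we also have $|(1/D)^{(i)}(nx)|\le Cr^{i+1}$. Part i) follows from Lemma 3.1 and the identities
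$$nB(x)=\frac{\mu_rT_0-T_1}{D}(nx),\qquad n^2M_2(x)-v_r(nx)=\frac{v_rT_0-T_2}{D}(nx).$$
Part ii) follows by summation from $|w_k''(x)|\le Cn^2r(r^2+re^{-\lambda|u|})\phi(u)$, where $u=nx-k$.

Finally, $\phi(nhy-k)=(1+O(r))e^{-|y-\lambda rk|}$ and $k/n=h\lambda rk$. Riemann sums with mesh $\lambda r$ give
$$h^{-j}Pe_j(hy)\to\frac{1}{2-e^{-y}}\int_0^\infty u^je^{-|u-y|}\,du ,$$
which is iii). □

For $g\in C^2(\mathcal R)$, applying $Q$ to the second-order Taylor polynomial of $g$ at $\mathbf x$, and evaluating at $\mathbf x$, gives
$$g+\sum_jM_1(x_j)\partial_jg+\frac12\sum_jM_2(x_j)\partial_j^2g+\sum_{i<j}M_1(x_i)M_1(x_j)\partial_i\partial_jg . \tag{4}$$

**Lemma 3.3.**

i) For $g\in C^2(\mathcal R)$, uniformly on $\mathcal R$ as $r,h\to0$,
$$Qg-g=\sum_j\Big(\frac{\mu_r(nx_j)}n+B(x_j)\Big)\partial_jg+h^2\Delta g+o(h^2)+O\Big(h^2\sum_je^{-d(x_j)/(4h)}\Big). \tag{5}$$
If $\partial_\nu g=0$, the terms containing $B$ may be omitted.

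ii) If $f\in C(\mathcal R)$, $g\in C^2(\mathcal R)$ and $\partial_\nu g=0$, then along any sequence with $r,h\to0$,
$$\Big|\int_{\mathcal R}f\Delta g\Big|\le\|g\|_1\liminf h^{-2}\|Qf-f\|_\infty .$$
For nonconstant $f$, it follows that $\|Qf-f\|_\infty\ge c_fh^2$ for all sufficiently small $r,h$.

iii) If $f\in C(\mathcal R)$ is nonconstant and $\|Qf-f\|_1\to0$ along a sequence with $n\to\infty$, then $h\to0$.

**Proof.** i) By Lemma 2.1, $Qg$ differs from (4) by $o(h^2)$. Insert Lemmas 3.1 i) and 3.2 i), noting that $1/n=o(h)$. If $\partial_\nu g=0$, then $|\partial_jg|\le Cd(x_j)$, so $B(x_j)\partial_jg$ is absorbed in the last term of (5).

ii) Since $\phi$ is even, $Q$ is symmetric for the form
$$\langle f,g\rangle=n^{-s}\sum_{\mathbf k}f(\mathbf k/n)g(\mathbf k/n)\prod_j\frac{\lambda rD(k_j)}2 .$$
The products are bounded, and they tend to 1 uniformly for $\mathbf k/n$ in compact subsets of the interior. At the nodes, the terms $\mu_r(nx_j)$ in (5) vanish. Hence
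$$h^{-2}\langle Qf-f,g\rangle=h^{-2}\langle f,Qg-g\rangle\to\int_{\mathcal R}f\Delta g,\qquad \langle1,|g|\rangle\to\|g\|_1 .$$
This proves the inequality. If $f$ is nonconstant, some nonconstant product $g=\prod_j\cos\pi m_jx_j$ with integers $m_j$ has $\int fg\neq0$. For this $g$ we have $\int f\Delta g\ne0$.

iii) Otherwise $nr$ is bounded along a subsequence, and every weight of $Q$ is then at least $c(n+1)^{-s}$. The mean of the samples tends to $\int f<\max f$. Thus $Qf\le\max f-c'$ for large $n$, with $c'>0$. This contradicts convergence in $L^1$. □

The last lemma is a Bernstein-type inequality in which the lattice oscillation is separated off.

**Lemma 3.4.** Let $r,h$ be sufficiently small. For $F\in C[0,1]$, put $\Omega=\omega_2(F,h)+\omega_2(PF,h)$. Then, with $C$ independent of $F$,
$$|F(h)-F(0)|+|F(1-h)-F(1)|\le C\Omega, \tag{6}$$
$$\omega_2(PF,t)\le C\frac{t^2}{h^2}\,\Omega+C\frac{r^2}{n}\,\frac{\omega_1(F,h)}h,\qquad 0<t\le h. \tag{7}$$

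**Proof.** Choose $g$ as in (A). For $0\le x\le2h$,
$$Pg(x)=g(0)+g'(0)Pe_1(x)+O(\Omega).$$
Take the second difference at $0,h,2h$. On the left it is $O(\Omega)$. Since $b(0)-2b(1)+b(2)=0.31\ldots\ne0$, Lemma 3.2 iii) gives $h|g'(0)|\le C\Omega$. By symmetry, $h|g'(1)|\le C\Omega$. This proves (6). It also gives $|g'(x)|\le C\Omega h^{-1}(1+d(x)/h)$, and hence $|g'B''|\le C\Omega/h^2$.

We have $\sum_kw_k''=0$ and $\sum_k(k/n)w_k''=M_1''$. Expanding $g(k/n)$ at $x$ and using Lemma 3.2 ii), we obtain
$$(Pg)''(x)=g'(x)M_1''(x)+O(\|g''\|_\infty)=ng'(x)\mu_r''(nx)+O(\Omega/h^2).$$
Put
$$q(x)=\frac1ng'(x)\mu_r(nx)-\frac1n\int_0^xg''(y)\mu_r(ny)\,dy .$$
Then $q'(x)=g'(x)\mu_r'(nx)$, so $(Pg-q)''=O(\Omega/h^2)$. Lemma 3.2 ii) also gives $(P(F-g))''=O(\Omega/h^2)$. Thus $\omega_2(PF-q,t)\le Ct^2\Omega/h^2$. Finally, for $t\le h$,
$$\omega_2(q,t)\le C\frac{r^2}n\big(\|g'\|_\infty+t\|g''\|_\infty\big)\le C\frac{r^2}n\frac{\omega_1(F,h)}h .\qquad\square$$

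The first theorem determines the best power for smooth functions. For $f\in C^2(\mathcal R)$ and $1\le p<\infty$, put
$$U(\mathbf x,\mathbf t)=\sum_j\mu(t_j)\partial_jf(\mathbf x),\qquad \beta=\int_0^\infty b(y)^p\,dy\int_{\partial\mathcal R}|\partial_\nu f|^p .$$
For $s=1$, the boundary carries counting measure. Norms involving $U$ are taken over $\mathcal R\times\mathcal R$. Let $\kappa=1/(3p+1)$ if $\beta>0$, and $\kappa=1/4$ if $\beta=0$. For $0<\tau<\infty$, define
$$G(\tau)=\beta(\lambda\tau)^{-p-1}+\begin{cases}\tau^{2p}\|U\|_p^p,&\kappa<1/4,\\[2pt] \|\tau^2U+(\lambda\tau)^{-2}\Delta f\|_p^p,&\kappa=1/4,\end{cases}$$
and set $G(0)=G(\infty)=\infty$.

**Theorem 3.1.** Let $f\in C^2(\mathcal R)$ be nonconstant and $1\le p<\infty$. Along any sequence with $n\to\infty$ and $n^\kappa r\to\tau\in[0,\infty]$,
$$n^{1+2\kappa}\|Q_{n,r}f-f\|_p\to G(\tau)^{1/p}. \tag{8}$$
Consequently,
$$\lim_{n\to\infty}n^{1+2\kappa}E_n(f)_p=(\min G)^{1/p}\in(0,\infty).$$
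Powers $r_n$ give an error asymptotic to $E_n(f)_p$ exactly when all limit points of $n^\kappa r_n$ in $[0,\infty]$ minimize $G$. For $p>1$ and $\beta>0$, this means
$$r_n\sim\left(\frac{(p+1)\beta}{2p\,\lambda^{p+1}\|U\|_p^p\;n}\right)^{1/(3p+1)} .$$

**Proof.** *Step 1: small $r$ and $h$.* We show that, as $r,h\to0$,
$$\|Qf-f\|_p^p\sim X:=\Big\|\frac{r^2}nU+h^2\Delta f\Big\|_p^p+\beta h^{p+1}. \tag{9}$$
The function $U$ is nonzero and has mean zero in $\mathbf t$. By Jensen's inequality, the norm in $X$ is at least $h^2\|\Delta f\|_p$. By the triangle inequality, it is then also at least $r^2\|U\|_p/(2n)$. By Green's formula, $\Delta f$ and $\beta$ cannot both vanish. Therefore
$$X^{1/p}\asymp r^2/n+h^2+\beta^{1/p}h^{1+1/p}. \tag{10}$$

By (5) and Lemma 3.1, $Qf-f=u_1+u_2+o(X^{1/p})$ in $L^p$, where
$$u_1(\mathbf x)=\frac{r^2}nU(\mathbf x,n\mathbf x)+h^2\Delta f(\mathbf x),\qquad u_2(\mathbf x)=\sum_jB(x_j)\partial_jf(\mathbf x).$$
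Split $\mathcal R$ into cubes of side $1/n$ and use the uniform continuity of $\nabla f$ and $\Delta f$. This shows that $\|u_1\|_p^p$ equals the first term of $X$, up to $o(X)$. If $\beta=0$, then $u_2$ may be omitted, and (9) follows.

Let $\beta>0$, and put $Z=\{\mathbf x:\min_jd(x_j)\le h^{2/3}\}$. The integral of $|u_1|^p$ over $Z$ is $o(X)$, and so is the integral of $|u_2|^p$ outside $Z$. The part of $Z$ where two coordinates satisfy $d(x_j)\le h^{2/3}$ contributes $O(h^{p+4/3})$ to $\int|u_2|^p$. On the rest of $Z$, all terms of $u_2$ but one are $O(e^{-h^{-1/3}/2})$. There we substitute $d(x_j)=hy$. Lemma 3.2 and dominated convergence give $\int_Z|u_2|^p\sim\beta h^{p+1}$, which proves (9).

*Step 2: powers bounded away from zero.* Suppose that $n\to\infty$ and $r\to\rho\in(0,\infty]$. Then $\bar h=O(1/n)$. By Taylor's formula and Lemma 2.1,
$$n(Qf-f)=\sum_j\mu_r(nx_j)\partial_jf+o(1)$$
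uniformly on compact subsets of the interior. Since $\mu_r\to\mu_\rho$ in $L^1(0,1)$, the same splitting into cubes gives
$$\liminf n\|Qf-f\|_1\ge\iint\Big|\sum_j\mu_\rho(t_j)\partial_jf(\mathbf x)\Big|\,d\mathbf t\,d\mathbf x .$$
The integral is positive, because the functions $\mu_\rho(t_j)$ are mutually orthogonal and, by Lemma 3.1 ii), nonzero.

*Step 3: conclusion.* For $0<\tau<\infty$, formula (8) follows by substituting $r\sim\tau n^{-\kappa}$ in (9).

Let $\tau\in\{0,\infty\}$, and suppose that the left side of (8) is bounded along a subsequence. Then $h\to0$ by Lemma 3.3 iii), and $r\to0$ by Step 2. But (9) and (10) now show that the left side tends to infinity, a contradiction.

The argument for (10) shows that $G$ is positive and tends to infinity at both ends. It is also continuous. The remaining statements follow from (8) and the compactness of $[0,\infty]$. □

We turn to the uniform norm and to arbitrary continuous functions. Taylor's formula is no longer available for $f$. Instead, we detect the lattice oscillation by computing one Fourier integral on two consecutive grids.

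**Theorem 3.2.** Let $f\in C(\mathcal R)$ be nonconstant. Let $\varepsilon_n=o(1/n)$ be nonincreasing, and suppose that $\|Q_{n,r_n}f-f\|_\infty\le\varepsilon_n$ for all large $n$. Then, for all large $n$,
$$\frac1{n^2r_n^2}+\frac{r_n^2}n\le C\varepsilon_n,\qquad\text{and hence}\qquad\varepsilon_n\ge cn^{-3/2}. \tag{11}$$
In particular, $E_n(f)_\infty=o(n^{-3/2})$ holds only for constant functions. With powers bounded away from zero, only constant functions have error $o(1/n)$.

**Proof.** Replace $\varepsilon_n$ by $\max(\varepsilon_n,n^{-2})$. Once (11) is proved, this changes only finitely many terms. By Lemma 3.3 iii), $h_n=1/(\lambda nr_n)\to0$. When $r_n$ is small, Lemma 3.3 ii) applies, and otherwise $\bar h_n=O(1/n)$. In both cases
$$h_n^2\le\bar h_n^2\le C\varepsilon_n. \tag{12}$$

After relabelling the variables, there is $\mathbf x'$ such that $f_0=f(\cdot,\mathbf x')$ is nonconstant. The functions $f_n=(P_2\cdots P_sf)(\cdot,\mathbf x')$ converge uniformly to $f_0$, and $\|Pf_n-f_0\|_\infty\le\varepsilon_n$.

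Fix an integer $m\ge1$ and a complex-valued $\chi\in C_c^\infty(0,1)$. By Lemma 2.1 and (12), replacing $w_k(x)$ by $\psi(nx-k)$ changes $Pf_n$ by $O(\varepsilon_n)$ on the support of $\chi$. Thus
$$\int_0^1\chi f_0\,e^{-2\pi imnx}dx=\frac1n\sum_{k=0}^nf_n\Big(\frac kn\Big)\int_0^1e^{-2\pi imt}\sum_{l\in\mathbb Z}\chi\Big(\frac{k+l+t}n\Big)\psi(l+t)\,dt+O(\varepsilon_n).$$
The inner sum equals $\chi(k/n)-\chi'(k/n)\mu_{r_n}(t)/n+O(\bar h_n^2)$. Its first term integrates to zero. Therefore
$$\int_0^1\chi f_0\,e^{-2\pi imnx}dx=-z_n\big(L(\chi)+o(1)\big)+O(\varepsilon_n), \tag{13}$$
where
$$z_n=\frac1n\int_0^1\mu_{r_n}(t)e^{-2\pi imt}dt,\qquad L(\chi)=\int_0^1f_0\chi' .$$

Write $\chi_1=\chi e^{-2\pi imx}$. We can choose $\chi$ with $L(\chi)=0$ and $L(\chi_1)\ne0$. Indeed, otherwise $L(\chi_1)=\zeta L(\chi)$ for some $\zeta\in\mathbb C$ and all $\chi$. This says that $(e^{-2\pi imx}-\zeta)f_0'=0$ as a distribution. Then $f_0'$ has finite support, and the continuous function $f_0$ is constant.

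The left side of (13) is the same for the pair $(\chi_1,n)$ as for the pair $(\chi,n+1)$. Hence, for all large $n$,
$$|z_n|\le\tfrac12|z_{n+1}|+C\varepsilon_n .$$
The sequence $z_n$ is bounded and $\varepsilon_n$ is nonincreasing, so iteration gives $|z_n|\le2C\varepsilon_n$. Here $C$ may depend on $m$.

Since $n\varepsilon_n\to0$, every Fourier coefficient of the odd function $\mu_{r_n}$ tends to zero. By Lemma 3.1 ii), $r_n$ has no limit point in $(0,\infty]$, so $r_n\to0$. For $m=1$, Lemma 3.1 i) now gives $|z_n|\ge cr_n^2/n$. Together with (12), this proves the first inequality in (11). The second follows because the product of the two terms is $n^{-3}$.

For the final statements, apply (11) to the least nonincreasing majorant of the errors. □

The last theorem identifies the functions having each order $n^{-\gamma}$, $1<\gamma\le3/2$. The case $\alpha=2$ gives the saturation class.

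**Theorem 3.3.** Let $f\in C(\mathcal R)$ and $1<\alpha\le2$. Then
$$E_n(f)_\infty=O\big(n^{-3\alpha/(\alpha+2)}\big)\quad\Longleftrightarrow\quad f\in\mathcal N^\alpha .$$
For $f\in\mathcal N^\alpha$, this order is attained with $r=n^{-(\alpha-1)/(\alpha+2)}$.

**Proof.** *i) Sufficiency for $\alpha<2$.* For the stated power, $h^\alpha\asymp r^2/n=n^{-3\alpha/(\alpha+2)}$. Taylor's formula and Lemma 2.1 give
$$Qf-f=\sum_jM_1(x_j)\partial_jf+O(h^\alpha).$$
Since $|\partial_jf|\le Cd(x_j)^{\alpha-1}$, Lemmas 3.1 and 3.2 bound the sum by $C(r^2/n+h^\alpha)$.

*ii) Necessity for $\alpha<2$.* We may assume that $f$ is nonconstant. Choose $r_n$ with error at most $\varepsilon_n=Kn^{-3\alpha/(\alpha+2)}$. By Theorem 3.2, $r_n,h_n\to0$, and
$$r_n^2/n\le C\varepsilon_n,\qquad h_n\ge\eta_n:=cn^{-3/(\alpha+2)},\qquad \varepsilon_n\le C\eta_n^\alpha .$$

Let $\omega_i(t)=\sup_{\mathbf x'}\omega_i(f(\cdot,\mathbf x'),t)$ for $i=1,2$. The function $F=(P_2\cdots P_sf)(\cdot,\mathbf x')$ satisfies $\omega_i(F,t)\le\omega_i(t)$ and $\|PF-f(\cdot,\mathbf x')\|_\infty\le\varepsilon_n$. Hence (7) gives
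$$\omega_2(t)\le Ct^2\frac{\omega_2(h_n)}{h_n^2}+C\varepsilon_n\Big(1+\frac{\omega_1(h_n)}{h_n}\Big),\qquad t\le h_n .$$
Given a small $\eta>0$, choose $n$ with $\eta_{n+1}<\eta\le\eta_n$. Since $\omega_i(h_n)/h_n^i\le2^i\omega_i(\eta)/\eta^i$, we get
$$\omega_2(\delta\eta)\le C\delta^2\omega_2(\eta)+C\eta^\alpha\Big(1+\frac{\omega_1(\eta)}\eta\Big),\qquad0<\delta<1, \tag{14}$$
with $C$ independent of $\delta$ and $\eta$.

Suppose that $\omega_1(\eta)=O(\eta^\theta)$ for some $\theta\in[0,1]$. As $\theta+\alpha-1<2$, we can fix $\delta$ with $C\delta^2\le\frac12\delta^{\theta+\alpha-1}$. Iterating (14) gives $\omega_2(\eta)=O(\eta^{\theta+\alpha-1})$. By (B), $\theta$ may then be replaced by $\min\{1,\theta+(\alpha-1)/2\}$. Starting from $\theta=0$, we reach $\theta=1$ in finitely many steps. Thus $\omega_2(\eta)=O(\eta^\alpha)$.

By (C), $\partial_1f$ exists and belongs to $\mathrm{Lip}(\alpha-1)$ in $x_1$, uniformly in $\mathbf x'$. It is jointly continuous, being a uniform limit of difference quotients. From (6) we get $F'(0)=O(h_n^{\alpha-1})$, while
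$$F'(0)=(P_2\cdots P_s\partial_1f)(0,\mathbf x')\to\partial_1f(0,\mathbf x').$$
So $\partial_1f(0,\mathbf x')=0$. The same reasoning applies to every variable and every face.

It follows that $\tilde f$ has second modulus $O(t^\alpha)$ in each variable, uniformly in the others. Tensor products of Jackson's operators therefore approximate $\tilde f$ within $O(N^{-\alpha})$ by trigonometric polynomials of degree $N$ in each variable. Bernstein's inverse theorem gives $\nabla\tilde f\in\mathrm{Lip}(\alpha-1)$, so $f\in\mathcal N^\alpha$.

*iii) A smoothing for $\alpha=2$.* Suppose that $\Delta\tilde f\in L^\infty$. Using the heat semigroup, put
$$g=e^{h^2\Delta}\tilde f=\tilde f+\int_0^{h^2}e^{t\Delta}\Delta\tilde f\,dt=e^{\Delta}\tilde f-\int_{h^2}^1e^{t\Delta}\Delta\tilde f\,dt .$$
The operator $\nabla^je^{t\Delta}$ has norm $O(t^{-j/2})$ on $L^\infty$. Hence, for small $h$,
$$|f-g|\le Ch^2,\qquad|\nabla g|+|\Delta g|\le C,\qquad|\nabla^2g|\le C\log\frac1h,\qquad|\nabla^3g|\le\frac Ch . \tag{15}$$
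The function $g$ is even across each face. So, with $A(\mathbf x')=\partial_1^2g(0,\mathbf x')$,
$$g(x_1,\mathbf x')=g(0,\mathbf x')+\tfrac12x_1^2A(\mathbf x')+O(x_1^3/h), \tag{16}$$
and similarly at the other faces.

*iv) Sufficiency for $\alpha=2$.* Take $r=n^{-1/4}$, so that $h^2\asymp r^2/n=n^{-3/2}$. Setting $x_1=h$ in (16) and using (3) and (15), we get $|A|\le C$. Thus, on the faces $x_j\in\{0,1\}$, the derivative $\partial_j^2g$ is bounded, while $\partial_jg$ and $\partial_i\partial_jg$, $i\ne j$, vanish. By (15), for all $i,j$,
$$|\partial_i\partial_jg|\le C\Big(1+\frac{d(x_j)}h\Big),\qquad|\partial_jg|\le Cd(x_j)\Big(1+\frac{d(x_j)}h\Big). \tag{17}$$

Since $|\nabla^3g|\le C/h$, the function $Qg$ differs from (4) by $O(h^2)$. Insert Lemma 3.2 i) in (4). By (17), every term containing $B$ or the remainder of $M_2$ is $O(h^2)$. By Lemma 3.1, what remains of $Qg-g$ is
$$\frac1n\sum_j\mu_r(nx_j)\partial_jg+\frac{c_r}{2n^2}\Delta g+O\big(n^{-2}\|\nabla^2g\|_\infty\big).$$
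This is $O(n^{-3/2})$ by (15). Since $|f-g|\le Ch^2$, the same bound holds for $Qf-f$.

*v) Necessity for $\alpha=2$.* Let $f$ be nonconstant, and choose $r_n$ with error $O(n^{-3/2})$. Theorem 3.2 gives $r_n\asymp n^{-1/4}$ and $h=h_n\asymp n^{-3/4}$, so the error is $O(h^2)$.

By Lemma 3.3 ii), $|\int_{\mathcal R}f\Delta u|\le C\|u\|_1$ for every smooth $u$ that is even and 2-periodic in each variable. Averaging over reflections gives the corresponding inequality for $\tilde f$ on $[-1,1]^s$ and every smooth 2-periodic $u$. Hence $\Delta\tilde f\in L^\infty$.

Let $g$ be as in iii). Then $\|Qg-g\|_\infty\le Ch^2$. For $0\le x_1\le3h$, formula (16) gives
$$Qg(x_1,\mathbf x')=(P_2\cdots P_sg)(0,\mathbf x')+\tfrac12Pe_2(x_1)\,(P_2\cdots P_sA)(\mathbf x')+O(h^2).$$
Take the third difference at $x_1=0,h,2h,3h$. On the left it is $O(h^2)$, because $Qg=g+O(h^2)$ and $|\nabla^3g|\le C/h$. By Lemma 3.2 iii), the third difference of $h^{-2}Pe_2$ tends to
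$$b_2(3)-3b_2(2)+3b_2(1)-b_2(0)=0.03\ldots\ne0 .$$
Therefore $P_2\cdots P_sA$ is uniformly bounded. Since $|\nabla A|\le C/h$, Lemma 2.1 shows that $A$ is uniformly bounded too.

By (15) and (16), $|f(x_1,\mathbf x')-f(0,\mathbf x')|\le Ch_n^2$ for $x_1\le h_n$. Every small $x_1>0$ satisfies $x_1\le h_n\le Cx_1$ for some $n$, so (3) holds for this face. The other faces are treated in the same way. □

## 4. Numerical Example

**Example 4.1.** Take $p=2$ and the test function $f(x,y)=\frac14(x+y)^3$ from [8]. Then
$$\int_{\mathcal R}|\nabla f|^2=\frac{93}{40},\qquad\int_{\partial\mathcal R}|\partial_\nu f|^2=\frac{36}5,\qquad\int_0^\infty b^2=1+\log2-2\,\mathrm{Li}_3(\tfrac12)\approx0.6187 .$$
So $\kappa=1/7$, $\beta\approx4.455$, and
$$G(\tau)=\tfrac{93}{40}\|\mu\|_{L^2(0,1)}^2\,\tau^4+\beta(\lambda\tau)^{-3}.$$
Let $\tau_*$ minimize $G$. By Theorem 3.1, the best power is asymptotic to $\tau_*n^{-1/7}$, and $E_n(f)_2\sim G(\tau_*)^{1/2}n^{-9/7}$. Table 1 evaluates these formulas; it is not a simulation.

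**Table 1: Asymptotic constants**

| $\lambda$ | $\lVert\mu\rVert_{L^2(0,1)}$ | $\tau_*$ | $G(\tau_*)^{1/2}$ | $\tau_*^7$ |
|---|---|---|---|---|
| 1 | $1.25\times10^{-8}$ | 191 | $1.06\times10^{-3}$ | $9.2\times10^{15}$ |
| 2 | $2.53\times10^{-4}$ | 8.34 | $4.10\times10^{-2}$ | $2.8\times10^{6}$ |
| 4 | $3.84\times10^{-2}$ | 1.48 | $1.95\times10^{-1}$ | 15 |

The last column is the value of $n$ at which $\tau_*n^{-1/7}$ falls below 1. It depends strongly on the slope, and for $\lambda=1$ it lies beyond any practical grid. The asymptotic results are therefore consistent with the behaviour observed in [8] for $n=10,30$.

## Conclusions

For logistic activations, the advantage of large powers seen on coarse grids does not persist in $L^p$, $p<\infty$. The best power balances a lattice error of order $r^2/n$ against smoothing and boundary errors on the scale $1/(nr)$, and it tends to zero. In the uniform norm, choosing the power well improves the limiting order from $n^{-1}$ to exactly $n^{-3/2}$. The order $n^{-3\alpha/(\alpha+2)}$ characterizes the class $\mathcal N^\alpha$ for every $1<\alpha\le2$, in every dimension.
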